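# Bandit Convex Optimization with Unbounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In online convex optimization with unbounded memory, the learner's decisions drive a linear system $h_t=Ah_{t-1}+Bx_t$, and an adversary charges a convex loss on the history $h_t$. Kumar, Dean and Kleinberg proved $\sqrt T$ policy regret for known dynamics and full information, and left bandit feedback and unknown dynamics open. We determine the minimax regret under bandit feedback instance by instance. The answer is a static optimization problem, the *steering cost* $K_T$, which splits a move between steady states into three parts priced at $\sqrt T$, $T^{2/3}$ and $T$. Up to logarithmic and dimension factors, $K_T$ is the minimax regret of every fixed instance with finite memory capacity. It is also the minimax regret uniformly over all contractive sequence dynamics and all positive semidefinite contractions, however slowly their memory fades. On the Euclidean ball, stable dynamics with injective $B$ have exactly three possible rates: $T^{1/2}$, $T^{3/5}$ and $T^{2/3}$. Other decision sets and long memory produce every exponent in $[3/5,1)$. We also find the minimax regret for unknown, possibly nonlinear, dynamics with any given rate of forgetting.

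## 1 Introduction

Many sequential decisions have lasting effects. A control input changes all later states of a plant, and a deployed predictor changes the population on which it is later judged. Kumar, Dean and Kleinberg [13] model such problems as online convex optimization (OCO) with unbounded memory. Decisions are accumulated into a history by linear operators $A$ and $B$, and losses are convex functions of the history. They bound the policy regret by $O(\sqrt{H_pT})$, where $H_p=(\sum_k k^p\|A^k\|^p)^{1/p}$ is the effective memory capacity, and they exhibit instances on which this is tight.

Their learner sees each loss function and knows the dynamics. They ask what can be achieved when it sees only its own loss, or does not know the dynamics. The norms $\|A^k\|$ turn out to be too coarse to answer the first question. Under bandit feedback, two systems with $\|A^k\|=\rho^k$ can have minimax regrets of order $\sqrt T$ and $T^{2/3}$. Changing only the shape of the decision set can also change the exponent.

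**Contributions.** Let $\Phi x$ be the steady state of the decision $x$. For two decisions $a,b$ with midpoint $c$, consider all ways to write
$$\Phi(b-a)=\tau B(u-c)+(I-A)r+w,$$
where $\tau\ge0$ and $u$ is a decision. Charge $\sqrt{\tau T}+\|r\|^{1/3}T^{2/3}+\|w\|T$. The steering cost $K_T$ is $\sqrt T$ plus the cheapest charge for the worst pair.

- Every instance forces regret $\Omega(K_T/\log^{3/2}T)$ (Theorem 3).
- An algorithm attains $\tilde O(K_T+S_T)$, where $S_T$ is a settling term (Theorem 2). This term is $\tilde O(\sqrt T)$ for each instance with $H_1<\infty$, the standing assumption of [13]. It is $\tilde O(K_T)$ for two broad classes in which $H_1$ may be infinite (Theorem 1).
- Evaluating $K_T$ classifies the rates of stable linear systems on the Euclidean ball (Theorem 5).
- For unknown dynamics, we prove matching bounds for every rate of forgetting (Theorem 6).

**Related work.** Arora, Dekel and Tewari [3] obtain $T^{2/3}$ bandit policy regret against bounded memory by mini-batching. Cesa-Bianchi, Dekel and Shamir [7] and Dekel, Ding, Koren and Peres [8] show that switching costs force this rate. Koren, Livni and Mansour [12] treat metric movement costs, and Gan [10] determines the logarithmic factor for switching costs. Our lower bound uses the multi-scale random walk of [8].

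For bandit versions of OCO with finite memory [1] and of linear control, Gradu, Hallman and Hazan [11] obtain $T^{3/4}$, and Cassel and Koren [6] obtain $T^{2/3}$ for smooth losses. Strongly convex smooth control costs allow $\sqrt T$ [16, 17]. Suggala et al. [16] also give a worst-case $T^{2/3}$ lower bound with adaptively chosen losses. Recent work treats stochastic linear bandits with memory [14] and Markov games against opponents with geometrically fading memory [2]. We know of no earlier result that identifies the adversarial bandit regret of given dynamics on a given decision set.

We use memoryless bandit convex optimization as a black box. Regret $\mathrm{poly}(d)\sqrt T$ is achievable there [5, 9, 4], and we rely on the guarantee of [9].

## 2 Framework

**Notation.** The horizon is $T\ge4$, and $L=\lceil\log_2T\rceil+1$. The segment between $a$ and $b$ is $[a,b]$. Unless stated otherwise, $O$ and $\Omega$ hide absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ also hide fixed polynomials in $d$ and $\log T$.

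### 2.1 Setup

The decision set $\mathcal X\subset\mathbb R^d$ is compact and convex, with nonempty interior. The history space $\mathcal H$ is a real Banach space, and $A:\mathcal H\to\mathcal H$ and $B:\mathbb R^d\to\mathcal H$ are bounded linear operators. An oblivious adversary fixes $f_1,\dots,f_T:\mathcal H\to\mathbb R$. Starting from $h_0=0$, the learner picks $x_t\in\mathcal X$, the history becomes $h_t=Ah_{t-1}+Bx_t$, and the learner pays $f_t(h_t)$.

### 2.2 Assumptions

- **A1.** The learner knows $(\mathcal X,\mathcal H,A,B)$ and $T$, and observes only the number $f_t(h_t)$.
- **A2.** $\|A\|\le1$, and there is a linear map $\Phi$ with $(I-A)\Phi=B$.
- **A3.** $0\in\mathcal X$, and $\Phi\mathcal X$ has diameter $1$.
- **A4.** Each $f_t$ is convex and $1$-Lipschitz, and maps $\Phi\mathcal X$ into $[0,1]$.

The diameter condition fixes the units. Up to a change of norm, A2 is weaker than $H_1<\infty$. In that case $\Phi=\sum_kA^kB$, and $A$ is a contraction in the equivalent norm $\sup_k\|A^kh\|$. This change affects the bounds only by factors depending on $\sup_k\|A^k\|$. Section 4.2 drops the knowledge of the dynamics.

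Let $V_T$ be the minimax value of the regret
$$\mathbb E\sum_{t=1}^Tf_t(h_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(\Phi x).$$
The policy regret of [13] uses $\sum_{k<t}A^kBx=\Phi x-A^t\Phi x$ in place of $\Phi x$. The two regrets therefore differ by at most the start-up transient
$$\Gamma_T=\sum_{t=1}^T\eta(t),\qquad\text{where}\quad\eta(k)=\sup_{a,b\in\mathcal X}\|A^k\Phi(b-a)\|.$$

**Definition 1 (Steering cost).** Let $a,b\in\mathcal X$ and $c=(a+b)/2$. A *split* of the ordered pair $(a,b)$ consists of $\tau\ge0$, $u\in\mathcal X$ and $r,w\in\mathcal H$ with
$$\Phi(b-a)=\tau B(u-c)+(I-A)r+w.\tag{1}$$
The steering cost is
$$K_T=\sqrt T+\sup_{a,b\in\mathcal X}\ \inf_{\text{splits of }(a,b)}\Big\{\sqrt{\tau T}+\|r\|^{1/3}T^{2/3}+\|w\|T\Big\}.$$

The first part of (1) is motion that feasible inputs produce directly in $\tau$ rounds. The second is motion that requires a detour of total size $\|r\|$ away from the steady states. The third is motion that the learner gives up. The form resembles Peetre's $K$-functional in interpolation theory. Taking $w=\Phi(b-a)$ shows $K_T\le2T$.

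**Definition 2 (Settling).** Let $\theta(k)=\sup\|A^k(h_t-\Phi x)\|$, where the supremum is over $x\in\mathcal X$, $0\le t\le T$ and all decision sequences. This bounds the distance to $\Phi x$ after holding $x$ for $k$ rounds, and it is nonincreasing. Define
$$S_T=\min_{k\ge1}\big\{\sqrt{kT}+T\theta(k)\big\},\qquad U_T(\theta)=\min_{1\le n\le T}\Big\{\sqrt{nT}+\frac Tn\sum_{k=1}^n\theta(k)\Big\}.$$

### 2.3 Special Cases

**Sequence dynamics.** These are the linear sequence dynamics of [13]. The space $\mathcal H$ is a weighted $\ell^p$ sum of copies of $\mathbb R^d$, and
$$A(y_0,y_1,\dots)=(0,A_0y_0,A_1y_1,\dots),\qquad Bx=(x,0,\dots).$$
We allow $1\le p\le\infty$. Finite memory and discounted memory are examples.

**Non-oscillating dynamics.** These satisfy the Ritt condition $k\|A^k(I-A)\|\le M$ for all $k\ge1$, where $M\ge1$. Every positive semidefinite contraction on a Hilbert space qualifies with $M=1$. No spectral gap is needed.

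**Theorem 1.**

1. If $H_1<\infty$, then $S_T=O((1+H_1)^{1/4}\sqrt{T\log T})$ and $\Gamma_T=O(1+\sqrt{H_1})$.
2. For sequence dynamics, $S_T\le U_T(\theta)\le d\,U_T(\eta)$ and $U_T(\eta)=O(K_T\log T)$.
3. For non-oscillating dynamics, $S_T=O(MK_T\log T)$.

The proof is in Appendix A.

## 3 Regret Analysis

Our algorithm takes points $z_1,z_2,\dots$ from a memoryless bandit routine, BCO (Appendix B), and steers the history along the segments between their steady states. By convexity, the loss on such a segment is at most a weighted average of the losses at its ends. The ramps between points occur at random times, which lets the learner estimate exactly those weighted losses. Two alternating copies of BCO absorb the delay in feedback, a device due to Weinberger and Ordentlich [18].

**Algorithm 1 (Steered bandit).** Set
$$\epsilon=(K_T+S_T)/T,\qquad\tau=\lceil\epsilon^2T\rceil,\qquad J=\lceil\tau\ln T\rceil,\qquad Q=2L+1.$$
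Group the rounds into slots $1,2,\dots$ of length $2J+\tau+2$, and let $i(t)$ be the slot of round $t$. For $n\ge1$, the window $I_n$ consists of the rounds in slots $nQ-L,\dots,(n+1)Q+L$. Let $W$ be its length. If $W>T$, always play $0$. Otherwise do the following, with $f_t=0$ for $t>T$.

1. **Schedule.** Draw independent $\zeta_n\in\{-L,\dots,L\}$ with $\Pr(\zeta_n=i)\propto2^{-|i|}$. Ramp $n$ takes place in slot $i_n=nQ+\zeta_n$.

2. **Proposals.** Put $z_0=0$. At the start of $I_n$, copy $n\bmod2$ of BCO proposes $z_n$. Each copy has horizon $N=\lceil T/W\rceil$.

3. **Reference.** The reference point $y_t$ starts at $0$ and changes only during ramps. In ramp $n$, put $(a,b)=(z_{n-1},z_n)$ and number the rounds $j=-J,\dots,J+\tau+1$. Set $y_t=a+\lambda_j(b-a)$, where $\lambda_j=(1+e^{-j/\tau})^{-1}$ for $|j|\le J$ and $\lambda_j=1$ for $j>J$. Let $\delta_t=\lambda_j-\lambda_{j-1}$ for $-J<j\le J$, and $\delta_t=0$ in all other rounds.

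4. **Decision.** In each ramp, take a split (1) with this $\tau$, $\|r\|\le\epsilon\tau$ and $\|w\|\le\epsilon$. Play $x_t=y_{t-1}+\tau\delta_t(u-c)$. Outside ramps, play $y_{t-1}$.

5. **Feedback.** Step 3 writes $y_t$ as a convex combination $\sum_n\beta_n(t)z_n$. Define the deterministic numbers
$$\pi_n(t)=\Pr(i_n<i(t)<i_{n+1}),\qquad\omega_n(t)=\min\{\mathbb E\beta_n(t),3\pi_n(t)\}.$$
Draw $t_n$ uniformly from $I_n$. At the end of $I_n$, give copy $n\bmod2$ the value
$$Y_n=\mathbf 1\{i_n<i(t_n)<i_{n+1}\}\,\frac{\omega_n(t_n)}{3\pi_n(t_n)}\,\mathrm{clip}_{[0,1]}\big(f_{t_n}(h_{t_n})\big),$$
where $0/0=0$.

Finding the split in step 4 is one convex feasibility problem. Let $D=d^{3.5}\,\mathrm{polylog}(T,d)$ be the regret factor of BCO.

**Theorem 2.** On every instance, Algorithm 1 plays in $\mathcal X$ and has regret $O\big(D\,(K_T+S_T)\log T\big)$.

The proof, in Appendix C, shows that $h_t$ always stays within $4\epsilon$ of $\Phi y_t$. It uses convexity only of $f_t\circ\Phi$. The next result shows that no learner can do substantially better than $K_T$.

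**Theorem 3.** On every instance, $V_T=\Omega(K_T/\log^{3/2}T)$.

The proof is in Appendix D. If some pair has no cheap split, the Hahn–Banach theorem supplies a linear measure of progress from $\Phi a$ to $\Phi b$. This measure can increase quickly only while the history is far from the segment $\Phi[a,b]$. The adversary charges for distance from that segment and encodes the better endpoint in the progress measure. Multi-scale noise then hides the endpoint until the learner has travelled back and forth many times.

**Corollary 4.** We have $V_T=\tilde\Theta(K_T)$ in each of these cases:

- uniformly over all sequence dynamics;
- uniformly over all non-oscillating dynamics with bounded $M$;
- for every fixed instance with $H_1<\infty$, with constants depending on $H_1$.

In the last case the minimax policy regret is also $\tilde\Theta(K_T)$ for large $T$.

This follows from Theorems 1–3 and $K_T\ge\sqrt T$.

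**Specialization to standard memory models.** Appendix F derives the following rates. Here $2\le m\le T$, $\rho=1-1/m$ and $0<\alpha<1$.

| Dynamics | $V_T$, up to $\tilde\Theta$ |
|---|---|
| Moving average, $A=\rho I$ | $\sqrt{mT}$ |
| Finite memory of length $m$ | $m^{1/3}T^{2/3}$ |
| $\rho$-discounted infinite memory | $m^{1/3}T^{2/3}$ |
| Sequence dynamics with $\eta(k)\asymp k^{-\alpha}$ | $T^{(1+\alpha)/(1+2\alpha)}$ |

The transient $\Gamma_T$ is $O(m)$ in the first three rows and $O_\alpha(T^{1-\alpha})$ in the last. So the rates also hold for policy regret, provided $m=o(T/\log^4T)$.

**Comparison with prior work.** Mini-batching [3] ignores the losses incurred during transitions. It therefore pays $T^{2/3}$ even in the first row of the table. Algorithm 1 can spend an inverse-logarithmic fraction of its time in transition, because it accounts for those losses. Feedforward tracking of a reference is classical, and Xu [19] uses reference tracking for full-information online control. Theorem 3 shows that the obstruction to such tracking is also an obstruction to learning.

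## 4 Applications

### 4.1 Online Linear Control

**Background.** Consider a stable finite-dimensional plant $\hat h_t=A\hat h_{t-1}+Bx_t+\nu_t$, with $\hat h_0=0$ and inputs in $\mathcal X$. An oblivious adversary chooses disturbances with $\|\nu_t\|\le1$ and convex $1$-Lipschitz state costs $\phi_t$ with $|\phi_t(0)|\le1$. The controller sees the state and the cost it incurs. It competes with the best constant input, the first controller class discussed in [13].

**Formulation as OCO with unbounded memory.** Write $\hat h_t=h_t+h_t^\circ$, where $h^\circ_t$ is the trajectory under zero input, and set $f_t(h)=\phi_t(h+h_t^\circ)$. After renorming and rescaling, this is an instance of Section 2. Conversely, every admissible loss sequence arises, up to scale, with zero disturbances. In that case observing the state reveals nothing new. Hence the next theorem gives the minimax regret of this control problem.

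**Theorem 5.** Fix an instance with $H_1<\infty$ and $B$ injective. The following hold with instance-dependent constants.

1. If $AB=\rho B$ for a scalar $\rho$, then $V_T=\tilde\Theta(T^{1/2})$.
2. If the range of $B$ is not invariant under $A$, then $V_T=\tilde\Theta(T^{2/3})$.
3. Otherwise $AB=B\bar A$ for a non-scalar matrix $\bar A$. If $\mathcal X$ is the Euclidean unit ball, then $V_T=\tilde\Theta(T^{3/5})$. If $\mathcal X$ is the $\ell^q$ unit ball with $2\le q<\infty$ and $\bar A$ is not diagonal, then $V_T=\tilde\Theta(T^{(2q-1)/(3q-1)})$.

For example, $A=\mathrm{diag}(0,\frac12)$ and $B\propto I$ on the unit disk has rate $T^{3/5}$. The cause is actuator saturation. Moving along a short chord near the boundary requires an outward push, and little room is left for it.

### 4.2 Unknown Dynamics and Performative Prediction

**Background.** Now let the loss in round $t$ be any function $\ell_t(x_1,\dots,x_t)$ fixed in advance. Say that the losses *forget at rate* $\theta$ if there are convex $\bar f_t:\mathcal X\to[0,1]$ such that
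$$|\ell_t(x_1,\dots,x_t)-\bar f_t(x)|\le\theta(k)\quad\text{whenever the last $k$ decisions equal $x$.}$$
Regret is measured against $\min_x\sum_t\bar f_t(x)$. This covers Section 2, with $\bar f_t=f_t\circ\Phi$, as well as nonlinear and time-varying dynamics.

**Theorem 6.** Let $\theta$ be nonincreasing. A learner that knows only $\mathcal X$, $T$ and $\theta$ can guarantee regret $O(D\,U_T(\theta))$ from bandit feedback. Conversely, if $\theta\le1$, there is a linear instance with $d=1$ that forgets at rate $\theta$ and has $V_T=\Omega(U_T(\theta)/\log^{5/2}T)$.

The upper bound is the mini-batching of [3], adapted to biased feedback. The new statement is that it is optimal for every $\theta$. By Theorems 1(2) and 3, it is also optimal on each individual instance of sequence dynamics. For those instances, knowing the operators gives no advantage over knowing $\theta$, beyond factors hidden in $\tilde O$.

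**Performative prediction.** In the geometric decay model [15, 13], the data distribution follows $p_{t+1}=\rho p_t+(1-\rho)\mathcal D(x_t)$. The loss is $\mathbb E_{z\sim p_t}l_t(x_t,z)$, with $l_t\in[0,1]$. Suppose $\bar f_t(x)=\mathbb E_{z\sim\mathcal D(x)}l_t(x,z)$ is convex, as it is for jointly convex $l_t$ and a location family. These losses forget at rate $\rho^{k-1}$. Theorem 6 gives regret $\tilde O((1-\rho)^{-1/3}T^{2/3})$ with no knowledge of $\mathcal D$.

## 5 Conclusion

For every instance with finite memory capacity, and for two large classes beyond it, the bandit regret is determined by the decomposition (1). Three questions remain. Our bounds are not tight in $d$. They concern oblivious adversaries. Finally, for oscillating memory whose length grows with $T$, the term $S_T$ can exceed $K_T$. Appendix D shows that $K_T$ alone is then not always an upper bound, and we do not have an exact formula for that regime.

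## Organization of the Appendix

- Appendix A proves Theorem 1.
- Appendix B states the memoryless guarantee that we use.
- Appendices C and D prove the upper and lower bounds.
- Appendices E and F prove the applications and the rates in the table.

## A Framework

By A2 and A3, $\|Bx\|\le2$ on $\mathcal X$. Hence $\|h_t\|\le2t$.

**Lemma 7.** Let $\epsilon\ge K_T/T$ and $\tau=\lceil\epsilon^2T\rceil$. Then $\tau\le2\epsilon^2T$, and every pair has a split with this $\tau$, $\|r\|\le\epsilon\tau$ and $\|w\|\le\epsilon$. The split can be chosen measurably.

*Proof.* The first claim holds because $\epsilon^2T\ge1$. Each pair has a split $(\tau',u',r,w)$ of cost less than $\epsilon T$. It satisfies $\tau'\le\tau$, $\|r\|\le\epsilon^3T\le\epsilon\tau$ and $\|w\|<\epsilon$. Replace $u'$ by $u=c+(\tau'/\tau)(u'-c)\in\mathcal X$.

The same $(u,r)$ serves all nearby pairs after adjusting $w$. By compactness, finitely many choices cover $\mathcal X^2$. ∎

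**Proof of Theorem 1.**

*Part 1.* Let $k_0$ be the least $k$ with $\|A^k\|\le1/2$. Then $k_0(k_0-1)/4\le H_1$, so $k_0\le1+2\sqrt{H_1}$. We have $\theta(k)\le(2T+1)\|A^k\|$, and taking $k=2Lk_0$ gives the bound on $S_T$. Also $\Gamma_T\le\sum_t\|A^t\|\le2k_0$.

In the remaining parts, take $\epsilon=K_T/T$ and the splits of Lemma 7.

*Part 2.* Monotonicity of $\theta$ gives $S_T\le U_T(\theta)$. Let $\Pi_k$ set coordinates $0,\dots,k-1$ to zero. For sequence dynamics, $\Phi x=(x,A_0x,A_1A_0x,\dots)$ and $A^k\Phi=\Pi_k\Phi$.

Each coordinate of $A^k(h_t-\Phi x)$ equals the same coordinate of $A^k\Phi v$, for some $v\in\mathcal X-\mathcal X$ that depends on the coordinate. Choose $v_1,\dots,v_d\in\mathcal X-\mathcal X$ with maximal absolute determinant. By Cramer's rule, every such $v$ has coefficients in $[-1,1]$ in this basis. Therefore $\theta(k)\le\sum_i\|A^k\Phi v_i\|\le d\,\eta(k)$, which gives $U_T(\theta)\le d\,U_T(\eta)$.

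Next put $E_k=\Pi_k\frac1k\sum_{j<k}A^j$. Then
$$E_k\Phi=A^k\Phi,\qquad E_kB=0,\qquad\|E_k(I-A)\|\le2/k,\qquad\|E_k\|\le1.$$
Applying $E_k$ to (1) gives $\eta(k)\le2\epsilon\tau/k+\epsilon$. Take $n=\min\{\tau,T\}$, and note that $\tau\le4n$ because $\epsilon\le2$. Summing over $k\le n$ gives $U_T(\eta)=O(\epsilon T\log T)$.

*Part 3.* Let $j=\lceil2M\tau\rceil$. Apply $A^{k+j}$ to (1) and use $B=(I-A)\Phi$:
$$\eta(k+j)\le\frac{M\tau}{j}\eta(k)+\frac Mj\epsilon\tau+\epsilon\le\frac{\eta(k)}2+\frac{3\epsilon}2.$$
Since $\eta(0)=1$, we get $\eta(Lj)\le2^{-L}+3\epsilon\le4\epsilon$. Moreover,
$$h_t-\Phi x=\sum_{i<t}A^i(I-A)\Phi(x_{t-i}-x)-A^t\Phi x,$$
so $\theta(k)\le(3+M(1+\ln T))\,\eta(k)$. Take $k=Lj$ in the definition of $S_T$. ∎

## B Standard Bandit Convex Optimization

We use the following result [9, Theorem 1]. Fix convex losses $F_1,\dots,F_N:\mathcal X\to[0,1]$. Suppose they are observed with conditionally centered noise $\varepsilon_n$ whose conditional moment $\mathbb E\exp(\varepsilon_n^2)$ is at most $2$. Then some algorithm has regret at most $d^{3.5}\sqrt N\,\mathrm{polylog}(N,d,1/\delta)$ with probability at least $1-\delta$.

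For $N\le T$ and $\delta=T^{-2}$, write this bound as $D\sqrt N$, with $D\ge1$. The routine BCO runs this algorithm. On receiving $Y_n\in[0,1]$, it passes on a random bit with mean $\frac14+\frac12Y_n$. A standard change of measure shows that it tolerates a small bias.

**Lemma 8.** Suppose that, given the algorithm's random seed and earlier bits, the mean of $Y_n$ is always within $N^{-1/2}$ of $F_n(z_n)$. Then for every $x\in\mathcal X$,
$$\mathbb E\sum_{n=1}^N\big(F_n(z_n)-F_n(x)\big)\le2D\sqrt N+2.$$

*Proof.* Consider an ideal run in which bit $n$ has conditional mean $q_n=\frac14+\frac12F_n(z_n)$. Its noise is at most $3/4$ in absolute value, so the cited result applies. In that run, the sum exceeds $2D\sqrt N$ with probability at most $T^{-2}$.

In the actual run, the conditional mean $q_n'$ satisfies
$$\frac{(q_n'-q_n)^2}{q_n(1-q_n)}\le\frac4{3N}.$$
The likelihood ratio of the seed and bits therefore has second moment at most $(1+\frac4{3N})^N<4$ under the ideal law. By Cauchy–Schwarz, the exceptional event has actual probability at most $2/T$. The sum never exceeds $N\le T$. ∎

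## C Regret Analysis: Upper Bounds

We analyze Algorithm 1. The splits in step 4 exist by Lemma 7. Since $S_T\le\epsilon T$, we have $\theta(\tau)\le\epsilon$. Also $42\tau\le W=O(\tau\log^2T)$, so it suffices to prove regret $O(D\sqrt{WT})$. This is immediate if $W>T$, so assume $W\le T$.

The algorithm is well defined, because $i_n<i_{n+1}$ always holds and $I_{n+2}$ starts just after $I_n$ ends.

**Lemma 9.** For every $t\le T$, we have $x_t\in\mathcal X$ and $\|h_t-\Phi y_t\|\le4\epsilon$.

*Proof.* If $\delta_t=0$, then $x_t=y_{t-1}\in\mathcal X$. Otherwise, the logistic curve satisfies $\lambda_j\le e^{1/\tau}\lambda_{j-1}$ and $1-\lambda_j\ge e^{-1/\tau}(1-\lambda_{j-1})$. As $\tau\ge1$, it follows that $\kappa:=\tau\delta_t\le2\min\{\lambda_{j-1},1-\lambda_{j-1}\}$. Thus
$$x_t=(1-\lambda_{j-1}-\kappa/2)\,a+(\lambda_{j-1}-\kappa/2)\,b+\kappa u$$
is a convex combination of points of $\mathcal X$.

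Put $e_t=h_t-\Phi y_t$, $r_t=\delta_tr$ and $w_t=\delta_tw$, using the split of the current ramp. Set all of these to zero for $t\le0$. Write $\Phi(y_t-y_{t-1})=\delta_t\Phi(b-a)+\iota_t$. The remainder $\iota_t$ is nonzero only at $j=-J$ and $j=J+1$, where its norm is at most $1/T$.

From $B=(I-A)\Phi$ and (1),
$$e_t=Ae_{t-1}-(I-A)r_t-w_t-\iota_t.$$
Equivalently,
$$e_t+r_t=A(e_{t-1}+r_{t-1})+A(r_t-r_{t-1})-w_t-\iota_t.\tag{2}$$

Within one ramp, $\delta_t$ is unimodal, is at most $1/(4\tau)$, and sums to at most $1$. Hence, over one ramp,
$$\|r_t\|\le\epsilon/4,\qquad\sum_t\|r_t-r_{t-1}\|\le\epsilon/2,\qquad\sum_t\|w_t\|\le\epsilon,\qquad\sum_t\|\iota_t\|\le2/T\le\epsilon.$$
Each ramp ends with $\tau$ rounds without motion, so rounds $t-\tau,\dots,t$ meet the moving part of at most one ramp. Unroll (2) for $\tau$ steps and use $\|A\|\le1$:
$$\|e_t\|\le\|A^\tau e_{t-\tau}\|+\|r_t\|+\|r_{t-\tau}\|+\tfrac52\epsilon\le\theta(\tau)+3\epsilon\le4\epsilon.\qquad∎$$

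**Proof of Theorem 2.**

*Weights.* For $n\ge1$, the weight $\beta_n(t)$ depends only on $(\zeta_n,\zeta_{n+1})$. It vanishes unless $i_n\le i(t)\le i_{n+1}$. We claim that
$$0\le\mathbb E\beta_n(t)-\omega_n(t)\le1/T.\tag{3}$$
Let $i=i(t)$. If $i\le nQ+L$, then $i<i_{n+1}$ surely, so $\pi_n(t)=\Pr(i_n<i)$. The law of $\zeta_n$ gives $\Pr(i_n=i)\le2\Pr(i_n=i-1)+2^{-L}$. Hence $\mathbb E\beta_n(t)\le3\pi_n(t)+1/T$, which proves (3). If $i>nQ+L$, then $i_n<i$ surely, and the symmetric argument applies to $i_{n+1}$.

*Feedback.* Define the deterministic convex functions
$$F_n(z)=\frac1{3W}\sum_{t\in I_n}\omega_n(t)f_t(\Phi z)\in[0,1].$$
By induction on $k$, the only schedule and sampling variables on which $Y_k$ depends are $\zeta_1,\dots,\zeta_{k+1}$ and $t_1,\dots,t_k$. The copy that proposes $z_n$ has received only values $Y_k$ with $k\le n-2$. Therefore $(\zeta_n,\zeta_{n+1},t_n)$ is independent of that copy's seed and earlier bits, and hence of $z_n$.

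On the event in the definition of $Y_n$, we have $y_{t_n}=z_n$. By Lemma 9, replacing the clipped loss by $f_{t_n}(\Phi z_n)$ changes $Y_n$ by at most $4\epsilon$. After this replacement, the conditional mean is exactly $F_n(z_n)$. Finally, $16\epsilon^2N\le32\tau/W\le1$. So Lemma 8 applies to both copies.

*Regret.* Fix $x\in\mathcal X$. Lemma 9 and convexity give
$$\sum_{t\le T}\big(f_t(h_t)-f_t(\Phi x)\big)\le4\epsilon T+\sum_{n=0}^{2N}\sum_t\beta_n(t)\big(f_t(\Phi z_n)-f_t(\Phi x)\big).$$
The term $n=0$ is at most $W$. For $n\ge1$, independence lets us replace $\beta_n(t)$ by its mean when taking expectations. Each round lies in at most two windows, so by (3), replacing that mean by $\omega_n(t)$ costs at most $2$ in total. The expected regret is thus at most
$$4\epsilon T+W+2+3W\,\mathbb E\sum_{n=1}^{2N}\big(F_n(z_n)-F_n(x)\big)\le4\epsilon T+W+2+6W(2D\sqrt N+2).$$
This is $O(D\sqrt{WT})$. ∎

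## D Regret Analysis: Lower Bounds

Let $a,b\in\mathcal X$ have midpoint $c$, and let $\psi\in\mathcal H^*$ satisfy $\psi\Phi(b-a)=1$. Define
$$g(h)=\mathrm{dist}(h,\Phi[a,b]),\qquad G=\sum_{t=1}^Tg(h_t),\qquad s_t=\mathrm{clip}_{[-1/2,1/2]}\big(\psi(h_t-\Phi c)\big)\quad(t\ge1),$$
and put $s_0=0$. Call $(a,b,\psi)$ *$\epsilon$-slow* if $\|\psi\|\le1/\epsilon$ and every decision sequence satisfies
$$\sum_{t=1}^T|s_t-s_{t-1}|\le\frac6{\epsilon^2}+\frac{2G}{\epsilon^3T}.\tag{4}$$
Theorem 3 follows from the next two lemmas.

**Lemma 10.** There is an $\epsilon$-slow triple with $\epsilon=\max\{T^{-1/2},K_T/(5T)\}\le1$.

*Proof.* Suppose first that $\epsilon=T^{-1/2}$. Choose $a,b$ with $\|\Phi(b-a)\|=1$ and a norming functional $\psi$. The left side of (4) is at most $T=\epsilon^{-2}$.

Otherwise $K_T-\sqrt T>4\epsilon T$, so some pair has no split of cost at most $3\epsilon T$. Put $\tau=\epsilon^2T$. Then $\Phi(b-a)$ lies outside the convex set
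$$\{\tau B(u-c)+(I-A)r+w:\ u\in\mathcal X,\ \|r\|\le\epsilon\tau,\ \|w\|\le\epsilon\}.$$
This set has nonempty interior. By Hahn–Banach, there is $\psi\ne0$ with
$$\psi\Phi(b-a)\ge\tau\max_{u\in\mathcal X}\psi B(u-c)+\epsilon\tau\|\psi(I-A)\|+\epsilon\|\psi\|.$$
All three terms are nonnegative and the last is positive. Normalize the left side to $1$. Then
$$\psi B(u-c)\le\frac1\tau\quad(u\in\mathcal X),\qquad\|\psi(I-A)\|\le\frac1{\epsilon\tau},\qquad\|\psi\|\le\frac1\epsilon.$$

For $t\ge2$, write $h_{t-1}=\Phi y+e$ with $y\in[a,b]$ and $\|e\|=g(h_{t-1})$. The reflection $y'=2c-y$ lies in $\mathcal X$, and
$$h_t-h_{t-1}=B(x_t-c)+B(y'-c)-(I-A)e.$$
Clipping is monotone and $1$-Lipschitz, so
$$(s_t-s_{t-1})_+\le\frac2\tau+\frac{g(h_{t-1})}{\epsilon\tau}.$$
The total variation of $s_1,\dots,s_T$ is at most $1$ plus twice its upward variation. Adding $|s_1|\le1/2$ gives (4). ∎

**Lemma 11.** If an $\epsilon$-slow triple exists with $T^{-1/2}\le\epsilon\le1$, then $V_T=\Omega(\epsilon T/L^{3/2})$.

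*Proof.* *The losses.* We use the multi-scale walk of [8]. Let $t^-$ be $t$ minus the largest power of two dividing $t$. Put
$$\xi_0=0,\qquad\xi_t=\xi_{t^-}+\sigma Z_t,\qquad\sigma=\frac1{32L},$$
where the $Z_t$ are independent standard Gaussians. Each $\xi_t$ has variance at most $L\sigma^2$. So the event $\mathcal G=\{\max_{t\le T}|\xi_t|\le1/8\}$ fails with probability at most $2Te^{-8L}\le2T^{-7}$.

Let $\mu=\epsilon\sigma/(6\sqrt L)$. For a hidden endpoint $v\in\{a,b\}$, define
$$f_t(h)=\tfrac18+\xi_t+\ell_v(h),\qquad\ell_v(h)=\tfrac12g(h)+\mu|\psi(h-\Phi v)|.$$
Since $\mu\|\psi\|\le1/4$, these losses satisfy A4 on $\mathcal G$. The endpoint $v$ is optimal, and the regret equals $\sum_t\ell_v(h_t)\ge0$.

Fix a learner with worst-case expected regret $R$, extended arbitrarily to inadmissible feedback. Let $\mathbb P_v$ be the law of its run under $v$. Conditioning on the noise gives
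$$\mathbb E_v\Big[\mathbf 1_{\mathcal G}\sum_t\ell_v(h_t)\Big]\le R.\tag{5}$$
We may assume $R\le\epsilon T/4$. Since $G\le3T^2$ always, (5) gives $\mathbb E_aG\le2R+1\le\epsilon T$.

*The information.* We have $\ell_a(h_t)-\ell_b(h_t)=2\mu s_t$. Given the learner's seed and earlier observations, $h_1,\dots,h_t$ are determined. So is $\xi_{t^-}$ under each hypothesis. Observation $t$ is then Gaussian with variance $\sigma^2$, and its two possible means differ by $2\mu(s_t-s_{t^-})$.

The intervals $(t^-,t]$ are distinct dyadic intervals, so each integer belongs to at most $L$ of them. Also $|s_t-s_{t^-}|\le1$. By the chain rule and (4), the divergence between the two laws of the seed and observations is
$$\frac{2\mu^2}{\sigma^2}\,\mathbb E_a\sum_t(s_t-s_{t^-})^2\le\frac{2\mu^2L}{\sigma^2}\,\mathbb E_a\sum_t|s_t-s_{t-1}|\le\frac{16\mu^2L}{\sigma^2\epsilon^2}=\frac49.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

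*The regret.* Let $\mathcal E$ be the event $\sum_t|\psi(h_t-\Phi a)|\ge T/2$. For every $h$, we have $|\psi(h-\Phi a)|+|\psi(h-\Phi b)|\ge1$. So the regret is at least $\mu T/2$ on $\mathcal E$ under $a$, and on $\mathcal E^c$ under $b$. By (5),
$$2R\ge\frac{\mu T}2\big(\mathbb P_a(\mathcal E)+\mathbb P_b(\mathcal E^c)-4T^{-7}\big)\ge\frac{\mu T}8.\qquad∎$$

**An example where $K_T$ is not the whole answer.** Let $\mathcal X=[0,1]$, $m=\lceil\sqrt T\rceil$ and $\mathcal H=(\mathbb R^{m+1},\|\cdot\|_1)$. Define
$$A(y,v_1,\dots,v_m)=(0,-y/m,v_1,\dots,v_{m-1}),\qquad Bx=(x,x/m,0,\dots,0).$$
The history stores $x_t$ and the last $m$ increments divided by $m$, and $\Phi x=(x,0,\dots,0)$. The split with $\tau=2$, $u=b$ and $r=0$ has $\|w\|\le1/m$. So $K_T=O(\sqrt T)$.

Now take $a=0$, $b=1$ and $\psi$ the first coordinate. Then $\sum_t|s_t-s_{t-1}|\le G+m$, so this triple is $T^{-1/3}$-slow. Lemma 11 gives $V_T=\Omega(T^{2/3}/L^{3/2})$. Thus Theorem 2 needs some term besides $K_T$ in order to hold uniformly over all contractions.

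## E Online Linear Control

**Proof of Theorem 5.** By Corollary 4, it suffices to compute $K_T$. Constants here may depend on the instance. Since $H_1<\infty$, the operator $I-A$ is invertible. Taking $r=(I-A)^{-1}\Phi(b-a)$ gives a split of cost
$$O\big(\|b-a\|^{1/3}T^{2/3}\big).\tag{6}$$

*Part 1.* Here $|\rho|<1$ and $\Phi=B/(1-\rho)$. Take $\tau=2/(1-\rho)$, $u=b$ and $r=w=0$.

*Part 2.* Let $\mathcal R$ be the range of $B$. If $(I-A)^{-1}\mathcal R\subseteq\mathcal R$, then equality holds by finite dimension, and $\mathcal R$ is invariant under $A$. So some pair has $\Phi(b-a)\notin\mathcal R$. Every split of that pair satisfies
$$2\|r\|+\|w\|\ge\mathrm{dist}(\Phi(b-a),\mathcal R)>0.$$
Hence $K_T=\Omega(T^{2/3})$, which matches (6).

*Part 3.* A non-scalar matrix is non-diagonal in some orthonormal basis, so the Euclidean claim is the case $q=2$. We have $\Phi=BC$, where $C=(I-\bar A)^{-1}$ is not diagonal. Put $\ell_*=T^{-1/(3q-1)}$, so that
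$$\sqrt{T\ell_*^{1-q}}=\ell_*^{1/3}T^{2/3}=T^{(2q-1)/(3q-1)}\le\ell_*T.\tag{7}$$

For the upper bound, let $\ell=\|b-a\|_q$. If $\ell\le\ell_*$, use (6). Otherwise, Clarkson's inequality gives $\|c\|_q\le1-(\ell/2)^q/q$. So $u=c+C(b-a)/\tau$ lies in $\mathcal X$ for some $\tau=O(\ell^{1-q})$. This is a split with $r=w=0$, and (7) bounds its cost.

For the lower bound, choose $i\ne j$ with $C_{ij}\ne0$, and let $e_i,e_j$ be the coordinate vectors. Take the chord with
$$c=\big(1-(\ell_*/2)^q\big)^{1/q}e_i,\qquad b-a=\mathrm{sign}(C_{ij})\,\ell_*e_j.$$
Every $u\in\mathcal X$ has $(u-c)_i\le\ell_*^q$. Since $B$ is injective, there is $\psi\in\mathcal H^*$ with $\psi Bx=x_i$. Applying it to (1) gives
$$|C_{ij}|\ell_*\le\tau\ell_*^q+\|\psi\|(2\|r\|+\|w\|).$$
So every split has $\tau=\Omega(\ell_*^{1-q})$, $\|r\|=\Omega(\ell_*)$ or $\|w\|=\Omega(\ell_*)$. In each case (7) gives the claim. ∎

## F Unknown Dynamics

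**Proof of Theorem 6.** Put $\epsilon=U_T(\theta)/T$ and $n=\min\{T,\lceil2\epsilon^2T\rceil\}$. This $n$ is at least the minimizer in the definition of $U_T(\theta)$. Averages of a nonincreasing sequence are nonincreasing, so $\frac1n\sum_{k\le n}\theta(k)\le\epsilon$.

If $n=T$, then $\epsilon=\Omega(1)$, and a constant decision has regret at most $T+\epsilon T=O(\epsilon T)$.

Otherwise, form $N=\lceil T/n\rceil\le\epsilon^{-2}$ batches of length $n$, padding with zero losses. Hold each proposal of BCO for one batch, and return the average loss clipped to $[0,1]$. Before and after clipping, this is within $\epsilon\le N^{-1/2}$ of the batch average of $\bar f_t$ at the proposal. By Lemma 8, the regret is at most
$$n(2D\sqrt N+2)+nN\epsilon=O(D\epsilon T).$$

For the converse, let $\mathcal X=[0,1]$, and let $A$ be the shift on sequences with norm
$$\max\Big\{|y_0|,\ \sup_{k\ge1}\theta(k)|y_k|\Big\},$$
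omitting coordinates of weight zero. With $Bx=(x,0,\dots)$, these are sequence dynamics satisfying A2 and A3. Their settling profile and their $\eta$ both equal $\theta$. Theorems 1(2) and 3 finish the proof. ∎

**The rates in Section 3.** The operator $A=\rho I$ is non-oscillating with $M=1$. The split with $\tau=2m$ and $u=b$ gives $K_T=O(\sqrt{mT})$. For a pair with $\|\Phi(b-a)\|=1$, taking norms in (1) gives $1\le(\tau+\|r\|)/m+\|w\|$. Since $m\le T$, this forces $K_T=\Omega(\sqrt{mT})$.

For sequence dynamics, Theorems 1(2), 3 and 6 give
$$\Omega\big(U_T(\eta)/\log^{5/2}T\big)\le V_T\le O\big(dD\,U_T(\eta)\big).$$
Finite memory has $\eta(k)=(1-k/m)^{1/p}$ for $k<m$ and $\eta(k)=0$ afterwards. Discounted memory has $\eta(k)=\rho^k$. In both cases $\sum_{k\le n}\eta(k)\asymp\min\{n,m\}$, so $U_T(\eta)\asymp m^{1/3}T^{2/3}$.

Finally, if $\eta(k)\asymp k^{-\alpha}$ with $0<\alpha<1$, then, with constants depending on $\alpha$,
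$$U_T(\eta)\asymp\min_n\big\{\sqrt{nT}+Tn^{-\alpha}\big\}\asymp T^{(1+\alpha)/(1+2\alpha)}.$$
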